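# Below-Chance Categorization and the Critical Dimensions of Exemplar Models

Claude

*Autonomous unpublished manuscript*

An exemplar model estimates category densities with a kernel and then probability matches. If the kernel narrows suitably with experience, the model approaches true probability matching. This article asks what is guaranteed when the kernel stays fixed. Call a similarity function *safe* if the unbiased model, after unlimited training, is at least as accurate as guessing for every pair of category distributions, overlapping or not. A bounded, positive, symmetric similarity function $K$ is shown to be safe if and only if $K(x,y)[K(x,z)+K(y,z)]$ is positive semidefinite for every stimulus $z$. This criterion yields exact thresholds. On $\mathbb R^m$, the generalized context model with exponential similarity is safe if and only if $m\le3$ under the city-block metric, and if and only if $m\le5$ under the Euclidean metric. With Gaussian similarity it is never safe. The context model is safe for all parameter values if and only if it has at most seven binary features, and with many features its accuracy can be exponentially small. All of these failures occur with equal baserates. Finally, a continuous function of Euclidean distance $d$ that is safe in every dimension decays no faster than $d^{-2-o(1)}$, and the inverse-square rate is attained.

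---

Ashby and Alfonso-Reese (1995) showed that the context model (Medin & Schaffer, 1978) and the product-rule versions of the generalized context model (Nosofsky, 1986) probability match on kernel estimates of the category probability density functions (pdfs). They concluded that these models predict nearly optimal performance in any task, given enough training. The conclusion requires that the similarity between distinct stimuli fall toward zero as training proceeds.

A subject whose discriminability levels off does not meet this requirement and will generally be suboptimal. One might still expect such a subject to do no worse than guessing. The subject has an unlimited, correctly labeled sample, and every stored exemplar votes most strongly for its own category at its own location. This article shows that the expectation is correct up to a critical number of stimulus dimensions and incorrect beyond it. Table 1 gives the critical numbers.

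**TABLE 1.** *When a Fully Trained, Unbiased Exemplar Model Is Never Below Chance*

| Similarity function | Stimuli | Safe for all parameter values |
|---|---|---|
| Gaussian, any Minkowski metric | $\mathbb R^m$ | for no $m$ |
| Exponential, city-block metric | $\mathbb R^m$ | exactly when $m\le3$ |
| Exponential, Euclidean metric | $\mathbb R^m$ | exactly when $m\le5$ |
| Context model | $\{0,1\}^m$ | exactly when $m\le7$ |
| $(1+d)^{-2}$, Euclidean metric | $\mathbb R^m$ | for every $m$ |

Earlier work on below-chance classification concerns small samples. Kowalczyk and Chapelle (2005) analyzed data sets on which learners systematically misclassify held-out items. Bleakley and Ramdas (2026) showed that, with one exemplar per category, the nearest neighbor rule can be below chance. They also showed that, with equal baserates, a rule linear in the *difference* of the two similarities is never below chance if the kernel is positive semidefinite. Exemplar models instead use a *ratio* of summed similarities. For ratios, positive semidefiniteness is known to keep the eigenvalues of the associated smoothing matrix between 0 and 1 (Cornillon, Hengartner, & Matzner-Løber, 2011). That matrix is not symmetric, however, so its eigenvalues do not determine the sign of the quadratic form that governs accuracy. All the kernels in Table 1 with city-block or Euclidean exponential form, and the Euclidean Gaussian, are positive semidefinite (see, e.g., Jäkel, Schölkopf, & Wichmann, 2008), yet their guarantees differ. We know of no earlier statement of the criterion or the thresholds given here.

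The first section defines the models, and the second gives the criterion. The third treats models that obey the product rule, and the fourth treats models that do not. The last section discusses implications and limitations. The Appendix contains the proofs.

## EXEMPLAR MODELS WITH FIXED SIMILARITY

Let $S$ be a measurable space of stimuli in which single points are measurable. A *similarity function* is a bounded, measurable, symmetric function $K:S\times S\to(0,\infty)$. For a finite signed measure $\nu$, write
$$K\nu(x)=\int K(x,y)\,\nu(dy).$$
A *task* consists of categories $j=1,\dots,J$, with baserates $P(j)>0$ and distributions $F_j$. Put $a_j=P(j)F_j$ and $\mu=\sum_j a_j$. The task is *finite* if it involves finitely many stimuli. With two categories, $A$ and $B$, we write $a$ and $b$ for their measures.

Trials are sampled independently, and each exemplar is encoded with a fixed positive probability. The model chooses a category with probability proportional to its response bias $\beta_j>0$ times the summed similarity of its stored exemplars to the stimulus. By the law of large numbers, this probability converges to
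$$P(R_j\mid x)=\frac{\beta_j\,Ka_j(x)}{\sum_i\beta_i\,Ka_i(x)}.\tag{1}$$
When the biases are equal, expected accuracy therefore converges to
$$\mathrm{Acc}=\sum_j\int\frac{Ka_j}{K\mu}\,da_j.\tag{2}$$

**DEFINITION 1.** A similarity function is *safe* on $S$ if $\mathrm{Acc}\ge1/2$ in every two-category task on $S$. It *fails* in a two-category task if $\mathrm{Acc}<1/2$.

A function that is safe on $S$ is safe on every subset of $S$.

In the *context model*, $S=\{0,1\}^m$ and
$$K(x,y)=\prod_{k=1}^m q_k^{|x_k-y_k|},\qquad 0<q_k<1.$$
In the *generalized context model*, $S$ is a box in $\mathbb R^m$, that is, a product of nondegenerate intervals, possibly infinite, and
$$K(x,y)=\exp(-d^{\alpha}),\qquad d=C\Big(\sum_{k=1}^m w_k|x_k-y_k|^r\Big)^{1/r}.\tag{3}$$
Similarity is exponential if $\alpha=1$ and Gaussian if $\alpha=2$. The metric is city-block if $r=1$ and Euclidean if $r=2$. We assume that the discriminability $C$ and all attention weights $w_k$ are positive, so $m$ counts the attended dimensions.

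## A CRITERION FOR SAFETY

Definition 1 ranges over all tasks. The first theorem replaces it with a condition on the similarity function alone.

**THEOREM 1.** *For a similarity function $K$, the following are equivalent.*

(a) *$K$ is safe.*

(b) *For every $z\in S$, the kernel*
$$M_z(x,y)=K(x,y)\,[K(x,z)+K(y,z)]\tag{4}$$
*is positive semidefinite.*

(c) *In every task with $J$ categories, $\mathrm{Acc}\ge1/J$. In every two-category task, whatever the response biases, $P(R_A\mid A)\ge P(R_A\mid B)$.*

*If* (b) *does not hold, then $K$ fails in a finite task. If some $M_z$ is negative definite on a two-dimensional space of finitely supported real vectors, that task can be given equal baserates.*

By part (c), a safe model never has a hit rate below its false alarm rate. The stimulus $z$ in part (b) has a concrete role. In the failing task it is a frequent stimulus that belongs equally to both categories. It carries no information, but it enters the denominator of Eq. (1) and so weights the informative stimuli unequally.

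In continuous spaces, neither overlap nor unequal baserates is needed for failure.

**LEMMA 1.** *Let $K$ be a continuous similarity function on a box that fails in a finite task.*

(a) *If the box is $\mathbb R^m$ and $K(x,y)$ is a function of $x-y$ that vanishes at infinity, then $K$ fails in a finite task with equal baserates.*

(b) *Any finite task in which $K$ fails can be replaced by a failing task with the same baserates and with continuous category pdfs that have disjoint supports.*

The optimal classifier makes no errors in the tasks of part (b).

## PRODUCT-RULE MODELS

Under the product rule, overall similarity is a product of similarities on the separate dimensions. Each dimension then affects safety through a single number. For a finitely supported complex vector $c$, define
$$B_z(c)=\sum_{x,y}\bar c_x\,K(x,z)\,K(x,y)\,c_y.\tag{5}$$
The real part of $B_z$ is half the quadratic form of $M_z$.

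**DEFINITION 2.** The *angle* of $K$ is the supremum of $|\arg B_z(c)|$ over all $z$ and $c$ with $B_z(c)\neq0$, where arguments lie in $(-\pi,\pi]$.

By Theorem 1, $K$ is safe exactly when its angle is at most $\pi/2$.

**THEOREM 2.** *Let $K(x,y)=\prod_{k=1}^mK_k(x_k,y_k)$ on $S_1\times\dots\times S_m$, where $K_k$ has angle $\theta_k<\pi/2$. Then $K$ is safe if and only if*
$$\theta_1+\dots+\theta_m\le\pi/2.$$
*Otherwise it fails in a finite task with equal baserates.*

The addition of phases under Kronecker products is known in matrix analysis (see Wang, Chen, Khong, & Qiu, 2020). Theorem 1 connects it with accuracy. It remains to compute the angles, and we begin with binary features.

**THEOREM 3.** *The context model is safe if and only if $\sum_k\theta_k\le\pi/2$, where*
$$\sin\theta_k=\frac12\sqrt{\frac{q_k(1-q_k)}{1+q_k}}.\tag{6}$$
*It is therefore safe for all parameter values if $m\le7$. If $m\ge8$ and every $q_k=\sqrt2-1$, it fails in a task with equal baserates.*

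One feature contributes at most about $11.95^\circ$. With eight features and a common $q$, the unsafe values of $q$ run from about .26 to about .59. The limit of seven also applies to every continuous product kernel estimator.

**COROLLARY 1.** *Let $K(x,y)=\prod_k s_k(x_k-y_k)$ on $\mathbb R^m$, where each $s_k$ is bounded, positive, even, continuous, and integrable. If $m\ge8$, then $K$ is not safe.*

The same angles show how severe the failure can become.

**THEOREM 4.** *For every context model there is a two-category task with equal baserates in which*
$$\mathrm{Acc}\le3\prod_{k=1}^m\cos\theta_k,$$
*with $\theta_k$ given by Eq. (6). In the same task, choosing the nearer of two prototypes gives an error rate of at most $\prod_k\cos\theta_k+e^{-m/8}$.*

Each category in this task consists of random distortions of a prototype, together with one rare exception, which is the other category's prototype. For a fixed common $q$ and large $m$, the exceptions are exponentially rare. They nevertheless cause the exemplar model to misclassify almost every stimulus.

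We turn to continuous dimensions. For $0<L<\infty$, let $\psi(L)$ be the solution in $(0,\pi/2)$ of $2\psi\tan\psi=L$, and put $\psi(\infty)=\pi/2$.

**THEOREM 5.** *Consider Eq. (3) with $r=\alpha=1$ on a box with side lengths $R_k\le\infty$. The model is safe if and only if*
$$\sum_{k=1}^m\arcsin\Big(\tfrac12\sin\psi(Cw_kR_k)\Big)\le\frac\pi2.\tag{7}$$
*Otherwise it fails in a finite task with equal baserates. In particular, it is always safe if $m\le3$, and it is never safe on $\mathbb R^m$ if $m\ge4$.*

An unbounded exponential dimension contributes exactly $30^\circ$. On a bounded box with $m\ge4$, Eq. (7) holds only up to a critical value of $C$. With four dimensions and a common value $L=Cw_kR_k$, the condition is
$$L\le2^{5/4}\arctan 2^{1/4}\approx2.07.$$
Thus the guarantee is lost once the similarity between the two ends of each dimension falls below about .126.

The Gaussian version has no safe range of parameters.

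**THEOREM 6.** *For every box, every $m\ge1$, and all values of $r$, $C$, and $w_k$, Eq. (3) with $\alpha=2$ fails in a finite task with equal baserates.*

## MODELS THAT VIOLATE THE PRODUCT RULE

Exponential similarity with the Euclidean metric does not factor over dimensions, so Theorem 2 does not apply to it.

**THEOREM 7.** *Equation (3) with $r=2$ and $\alpha=1$ is safe on $\mathbb R^m$ if and only if $m\le5$. If $m\ge6$, it fails in a finite task with equal baserates.*

The numbers three and five have a common source. Up to constants, the city-block kernel inverts the operator $\prod_k(1-\partial_k^2)$, and the Euclidean kernel inverts $(1-\Delta)^{(m+1)/2}$. Far from $z$, each second-order factor can contribute $30^\circ$, so at most three factors are allowed. This gives the necessity of $m\le5$. Sufficiency is more delicate, because five dimensions use the entire $90^\circ$ and the stimuli near $z$ must also be controlled. The proof establishes that
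$$\int_{\mathbb R^5}e^{-|x|}\,g\,(1-\Delta)^3g\,dx\ge0\tag{8}$$
for all real Schwartz functions $g$.

Equation (8) says that a differential operator is positive when weighted by its own fundamental solution. This type of inequality is due to Maz'ya, who used it for powers of the Laplacian, where it also holds only in certain dimensions (Maz'ya, 2002; see also Eilertsen, 2000). Our use of spherical harmonics follows that literature. We have not found Eq. (8) there.

The last theorem asks whether any similarity function avoids a critical dimension. A symmetric kernel $D$ is *conditionally negative definite* if $\sum c_xc_yD(x,y)\le0$ for all finitely supported real $c$ with $\sum c_x=0$.

**THEOREM 8.** (a) *If $1/K$ is conditionally negative definite, then $K$ is safe.*

(b) *Suppose $g$ is continuous and $K(x,y)=g(|x-y|)$ is safe on Euclidean $\mathbb R^m$ for every $m$. Then for every $\varepsilon>0$, $g(d)\ge d^{-2-\varepsilon}$ for all large $d$.*

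(c) *For $p>0$, the function $(1+|x-y|)^{-p}$ is safe in every Euclidean dimension if and only if $p\le2$.*

The hypothesis of part (a) is a relative of the condition that defines complete Pick kernels (Agler & McCarthy, 2000). A function with the tail in part (b) is not integrable in three or more dimensions. Hence a continuous function of Euclidean distance that is safe in every dimension cannot serve as a kernel for pdf estimation in those dimensions.

## DISCUSSION

Consistency does not distinguish the exponential and Gaussian versions of the generalized context model, since both are consistent under the conditions of Ashby and Alfonso-Reese (1995). Safety separates them in a single dimension. The exponential function proposed by Shepard (1987) guarantees chance performance or better in low dimensions, whereas the Gaussian function gives no such guarantee.

The two criteria also place opposite demands on discriminability. Consistency requires $C$ to grow without bound. In a city-block box of four or more dimensions, safety requires $C$ to stay below a critical value. There is no contradiction, because the failing task depends on $C$. With fixed attention weights, any one finite task is eventually learned to the level of probability matching as $C$ grows, but every sufficiently large $C$ fails in some task.

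The positive results have two restrictions. First, they concern unlimited training. They also hold exactly when a finite memory is tested on its own stored exemplars, because the stored sample is itself a task. They do not hold for new stimuli at every sample size. With one exemplar per category and large $C$, the model approaches the nearest neighbor rule and inherits the counterexample of Bleakley and Ramdas (2026). Second, they concern probability matching. If summed similarities are raised to a power $\gamma$ (Ashby & Maddox, 1993), the finite failing tasks constructed in Theorem 1 persist for every finite $\gamma>0$, as the proof shows. We make no claim of safety for $\gamma\ne1$.

Just beyond a threshold, the deficits we construct are small and may be hard to detect experimentally. The large deficits of Theorem 4 require many features. With $q=\sqrt2-1$, its bound first drops below $1/2$ at $m=82$. We have not determined the worst accuracy in a given dimension. Nor do we know whether some product kernel of the kind in Corollary 1 is safe on $\mathbb R^m$ for $4\le m\le7$.

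## APPENDIX

*Proof of Theorem 1.* For a probability measure $\mu$ and a signed measure $\nu$ with $|\nu|$ bounded by a multiple of $\mu$, define
$$Q_\mu(\nu)=\int\frac{K\nu}{K\mu}\,d\nu.$$
This is a quadratic form in $\nu$, and $Q_\mu(\mu)=1$. Expanding and using $\sum_ja_j=\mu$ gives
$$\mathrm{Acc}-\frac1J=\sum_jQ_\mu\Big(a_j-\frac\mu J\Big).\tag{A-1}$$
For two categories the right side is $\frac12Q_\mu(a-b)$.

With response biases, put $p=\beta_AP(A)/[\beta_AP(A)+\beta_BP(B)]$ and $\tilde\mu=pF_A+(1-p)F_B$. Equation (1) becomes
$$P(R_A\mid x)=p+p(1-p)\frac{K(F_A-F_B)(x)}{K\tilde\mu(x)},$$
so
$$P(R_A\mid A)-P(R_A\mid B)=p(1-p)\,Q_{\tilde\mu}(F_A-F_B).\tag{A-2}$$

*(b) implies (c).* By Eqs. (A-1) and (A-2), it suffices to show that $Q_\mu(\nu)\ge0$ always holds. Let $u=K\mu$. Since
$$\iint\frac{K(x,y)}{u(x)}\,\mu(dx)\,\mu(dy)=1,$$
dominated convergence allows us to assume that $\nu$ is concentrated on a set $\{u>1/n\}$. Then $\sigma=\nu/u$ is a finite signed measure, and
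$$Q_\mu(\nu)=\iint K(x,y)\,u(y)\,\sigma(dx)\,\sigma(dy)=\frac12\int\Big[\iint M_z(x,y)\,\sigma(dx)\,\sigma(dy)\Big]\mu(dz).$$
The bracket is nonnegative. To see this, draw $N$ independent points from the normalization of $|\sigma|$, weight them by the sign of $\sigma$, and apply (b). Then take expectations, divide by $N^2$, and let $N\to\infty$.

That (c) implies (a) is immediate.

*(a) implies (b).* Suppose $B_z(c)<0$ for a real vector $c$. Let $\nu=\sum_xc_xK(x,z)\delta_x$, with positive and negative parts $\nu^+$ and $\nu^-$. Define
$$a=\frac{\frac12\delta_z+\varepsilon\nu^+}{Z},\qquad b=\frac{\frac12\delta_z+\varepsilon\nu^-}{Z},\qquad Z=1+\varepsilon|\nu|(S).$$
By Eq. (A-1),
$$\mathrm{Acc}-\frac12=\frac{\varepsilon^2}{2Z}\sum_x\frac{\nu(\{x\})\,K\nu(x)}{K(x,z)+\varepsilon K|\nu|(x)}=\frac{\varepsilon^2}2B_z(c)+O(\varepsilon^3).$$
This is negative for small $\varepsilon>0$. The baserates are equal if $\sum_xc_xK(x,z)=0$, and every two-dimensional space contains a nonzero vector satisfying this equation.

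With response exponent $\gamma$, the probability of responding $A$ is $\frac12+\frac12\tanh(\gamma\operatorname{artanh}t)$, where $t=K(a-b)/K\mu=O(\varepsilon)$. The leading term above is then multiplied by $\gamma$. ∎

*Proof of Lemma 1.* (a) Let $a'$ and $b'$ be translates of $a$ and $b$ by a common vector. The task $\big((a+b')/2,\ (b+a')/2\big)$ has equal baserates. As the translation grows, similarities between the two clusters vanish, and accuracy converges to that of the original task.

(b) Replace each atom of $a$ and of $b$ by a narrow continuous bump of the same mass nearby, choosing the bumps to have disjoint supports in the box. As the bumps shrink to the atoms, the measures converge weakly within a fixed compact set. On that set $Ka$ and $Kb$ converge uniformly to positive continuous functions. Hence Eq. (2) converges to its original value. ∎

*Proof of Theorem 2.* Every finite subset of the product space lies in a product of finite sets. On such a product, the matrix of $B_z$ is $T=T_1\otimes\dots\otimes T_m$, where $T_k(x,y)=K_k(x,z_k)K_k(x,y)$.

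*Sufficiency.* Write $T_k=H_k+iG_k$ with $H_k$ and $G_k$ Hermitian. By Definition 2, $H_k$ and $(\tan\theta_k)H_k\pm G_k$ are positive semidefinite. So are
$$P_k^\pm=\frac12\Big(\frac{H_k}{\cos\theta_k}\pm\frac{G_k}{\sin\theta_k}\Big),$$
where we take $P_k^\pm=H_k/2$ if $\theta_k=0$. Now $T_k=e^{i\theta_k}P_k^++e^{-i\theta_k}P_k^-$. The Hermitian part of $T$ is therefore
$$\sum_{\text{signs}}\cos(\pm\theta_1\pm\dots\pm\theta_m)\;P_1^\pm\otimes\dots\otimes P_m^\pm.$$
If $\sum\theta_k\le\pi/2$, every term is positive semidefinite, and Theorem 1 applies.

*Necessity.* Suppose $\sum\theta_k>\pi/2$. Dimensions with $\theta_k=0$ may be held at a fixed value and ignored. For the others, choose $z_k$ and $c_k$ whose absolute arguments $\varphi_k>0$ satisfy $\sum\varphi_k>\pi/2$.

The real and imaginary parts of $c_k$ span a real plane on which the bilinear form of $T_k$ has a nonzero skew part. Its symmetric part is positive definite on this plane. Otherwise there would be a basis $e,f$ with $e$ in the null space of the symmetric part, and the argument of $B_{z_k}(e+itf)$ would tend to $\pm\pi/2$ as $t\to0$. Hence the plane has a basis $e_k,f_k$ in which the form has matrix
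$$\begin{pmatrix}1&\tau_k\\-\tau_k&1\end{pmatrix},\qquad\tau_k>0.\tag{A-3}$$
The largest absolute argument on the complexified plane is $\arctan\tau_k$, so $\varphi_k\le\arctan\tau_k<\pi/2$. Moreover,
$$B_{z_k}(e_k+itf_k)=1+t^2+2it\tau_k.$$

Let $c=\bigotimes_k(e_k+it_kf_k)$ with $t_1=1$. As the other $t_k$ move from 0 to 1, the sum of the arguments of the factors moves continuously from below $\pi/2$ to above $\pi/2$. Stop at a point where $\operatorname{Re}B_z(c)<0$.

Because $t_1=1$, Eq. (A-3) gives $(e_1+if_1)^{\mathsf T}T_1(e_1+if_1)=0$, and so $c^{\mathsf T}Tc=0$. For every real $s$, it follows that
$$B_z\big(\operatorname{Re}(e^{is}c)\big)=\tfrac12\operatorname{Re}B_z(c)+\tfrac12\operatorname{Re}\big(e^{2is}c^{\mathsf T}Tc\big)<0.$$
Thus $M_z$ is negative definite on a real plane, and Theorem 1 gives a failing task with equal baserates. ∎

*Proof of Theorem 3.* For one feature we may take $z=0$ by symmetry, so that
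$$T=\begin{pmatrix}1&q\\q^2&q\end{pmatrix}.$$
The symmetric part $H$ is positive definite, since $\det H=q[1-q(1+q)^2/4]>0$. The skew part has off-diagonal entry $s=q(1-q)/2$, and $\det H+s^2=\det T=q(1-q^2)$. In the normal form of Eq. (A-3), $\tau=s/\sqrt{\det H}$. Hence $\sin\theta=s/\sqrt{\det T}$, which is Eq. (6).

Next,
$$\frac{q(1-q)}{1+q}=3-(1+q)-\frac2{1+q}\le(\sqrt2-1)^2,$$
with equality at $q=\sqrt2-1$. The largest angle $\theta^*$ therefore has sine $(\sqrt2-1)/2=.2071\ldots$. Since $\sin(\pi/16)=.1950\ldots$ and $\sin(\pi/14)=.2225\ldots$, we have $7\theta^*<\pi/2<8\theta^*$. Apply Theorem 2. ∎

*Proof of Corollary 1.* Scale each $s_k$ so that $s_k(0)=1$. By continuity and integrability, $s_k(t_k)=\sqrt2-1$ for some $t_k$. On $\prod_k\{0,t_k\}$, the model is the unsafe context model of Theorem 3. ∎

*Proof of Theorem 4.* Let $\mathbf 0$ and $\mathbf 1$ be the constant vectors. Under $F_0$, let the features be independent, with feature $k$ equal to 1 with probability $p_k=q_k/[2(1+q_k)]$. Let $F_1$ be the image of $F_0$ under reversal of all features. Put $\varepsilon=\prod_k\cos\theta_k$ and
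$$a=\tfrac12\big[(1-\varepsilon)F_0+\varepsilon\delta_{\mathbf 1}\big],\qquad b=\tfrac12\big[(1-\varepsilon)F_1+\varepsilon\delta_{\mathbf 0}\big].$$
By symmetry, the two categories have the same accuracy. Since $Kb(x)\ge\frac\varepsilon2K(x,\mathbf 0)$,
$$\mathrm{Acc}\le\varepsilon+\int\frac{Ka}{Kb}\,dF_0\le\varepsilon+\frac1\varepsilon\,E\frac{K(X,Y)}{K(X,\mathbf 0)}+E\frac{K(X,\mathbf 1)}{K(X,\mathbf 0)},$$
where $X$ and $Y$ are independent draws from $F_0$. Both expectations factor over features. The factors of the first are
$$(1-p_k)(1+p_kq_k)+\frac{p_k^2}{q_k}=1-\frac{q_k(1-q_k)}{4(1+q_k)}=\cos^2\theta_k.$$
The factors of the second are
$$(1-p_k)q_k+\frac{p_k}{q_k}=\frac{1+q_k}2\le\cos\theta_k,$$
where the inequality holds because $(1+q)^2/4=1-(1-q)(3+q)/4$. Thus $\mathrm{Acc}\le3\varepsilon$.

Finally, $p_k\le1/4$. By Hoeffding's inequality, a distortion differs from its prototype on at least half the features with probability at most $e^{-m/8}$. The nearer-prototype rule errs only on such distortions and on the exceptions. ∎

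*Proof of Theorem 5.* By rescaling and Theorem 2, it suffices to show that the angle $\theta$ of $e^{-|x-y|}$ on $[0,L]$ satisfies $\sin\theta=\frac12\sin\psi(L)$. Other intervals, including infinite ones, follow by taking the supremum over compact subintervals.

Let $k_x(y)=e^{-|x-y|}$. For $\chi$ in the Sobolev space $H^1[0,L]$, integration by parts gives
$$2\chi(x)=\int_0^L(\chi'k_x'+\chi k_x)+\chi(0)k_x(0)+\chi(L)k_x(L).\tag{A-4}$$
The right side is an inner product equivalent to the usual one. Hence the functions $g=\sum_yc_yk_y$ are dense in $H^1[0,L]$.

Put $u=k_z$, $\phi=\sqrt u\,g$, and $\sigma=u'/u=\pm1$. The functions $\phi$ are also dense. We have $B_z(c)=\sum_x\bar c_x\,u(x)g(x)$ and
$$(ug)'\,\bar g'=(\phi'+\tfrac\sigma2\phi)(\bar\phi'-\tfrac\sigma2\bar\phi).$$
Applying Eq. (A-4) with $\chi=ug$ therefore yields
$$2B_z(c)=\int_0^L\big(|\phi'|^2+\tfrac34|\phi|^2\big)+|\phi(0)|^2+|\phi(L)|^2+i\int_0^L\sigma\operatorname{Im}(\phi\bar\phi').\tag{A-5}$$

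Let $\psi=\psi(L)$, $\omega=\cot\psi$, and $h(x)=\cos\omega(x-L/2)$. Since $\omega L/2=\psi$, the function $h$ is positive on $[0,L]$. It satisfies $h''=-\omega^2h$, $h'(0)=h(0)$, and $h'(L)=-h(L)$. For real $\rho\in H^1[0,L]$, it follows that
$$\int_0^L(\rho'^2-\omega^2\rho^2)+\rho(0)^2+\rho(L)^2=\int_0^L\Big(\rho'-\frac{h'}h\rho\Big)^2\ge0.\tag{A-6}$$

Take $\rho=|\phi|$ and $\kappa=\sqrt{3+4\omega^2}$. Where $\rho>0$, we have $|\phi'|^2=\rho'^2+[\operatorname{Im}(\phi\bar\phi')]^2/\rho^2$. Hence, almost everywhere,
$$|\phi'|^2-\kappa\,|\operatorname{Im}(\phi\bar\phi')|\ge\rho'^2-\tfrac14\kappa^2\rho^2.$$
Equations (A-5) and (A-6) now give $\operatorname{Re}B_z(c)\ge\kappa\,|\operatorname{Im}B_z(c)|$.

For $z=0$ and $\phi=he^{i\kappa x/2}$, every inequality is an equality. By density, $\cot\theta=\kappa$. Thus $\sin\theta=(4+4\omega^2)^{-1/2}=\frac12\sin\psi$. ∎

*Proof of Theorem 6.* Restrict to a segment parallel to an axis. After translation and rescaling, $K(x,y)=e^{-(x-y)^2}$ on an interval $I$ with 0 in its interior. On the whole line,
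$$M_0(x,y)=2e^{-x^2/2}e^{-y^2/2}\,N(x,y),\qquad N(x,y)=e^{-(x-y)^2}\cosh\frac{x^2-y^2}2.$$
Consider the two pairs $\{R,R+1\}$ and $\{-R,-R-1\}$. The diagonal entries of $N$ equal 1. The entry within each pair is $e^{-1}\cosh(R+\frac12)$, which tends to infinity with $R$. The entries between pairs tend to zero. For large $R$, the matrix of $M_0$ on these four points is therefore negative definite on a plane.

It remains to move the points into $I$. The kernel $M_0$ is entire in both variables. Approximate evaluation at each of the four points by a Taylor polynomial at 0, and then approximate the derivatives by difference quotients that use only points of $I$. This gives four finitely supported vectors on $I$ whose matrix under $M_0$ is arbitrarily close to the preceding one. So $M_0$ is negative definite on a plane of vectors supported in $I$, and Theorem 1 applies. ∎

*Proof of Theorem 7.* After rescaling the axes, $K(x,y)=e^{-|x-y|}$. The Fourier transform of $e^{-|x|}$ on $\mathbb R^m$ is a positive multiple of $(1+|\xi|^2)^{-(m+1)/2}$ (Stein & Weiss, 1971, Chap. 1). By restriction to subspaces, it suffices to treat $m=6$ and $m=5$.

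*Part 1: Failure for $m=6$.* Suppose $K$ is safe, and let $z=(R,0,\dots,0)$. Then $e^RK(x,z)\to e^{x_1}$ as $R\to\infty$, so $e^{-|x-y|}(e^{x_1}+e^{y_1})$ is positive semidefinite. Dividing by $2e^{x_1/2}e^{y_1/2}$ shows that $e^{-|x|}\cosh(x_1/2)$ is a positive definite function. It is integrable, so its Fourier transform must be nonnegative.

By analytic continuation, the transform at $(s,0,\dots,0)$ is a positive multiple of
$$\operatorname{Re}\big(\tfrac34+s^2+is\big)^{-7/2}.$$
At $s=\sqrt3/2$ this equals $3^{-7/4}\cos(7\pi/12)<0$, a contradiction. Theorem 1 and Lemma 1(a) give a finite failing task with equal baserates.

*Part 2: Reduction to the half-line for $m=5$.* By translation invariance, take $z=0$. By mollification, it suffices to show that
$$\int e^{-|x|}\,\nu\,(K\nu)\,dx\ge0$$
for real, smooth, compactly supported functions $\nu$. The function $g=K\nu$ is a Schwartz function, and $\nu$ is a positive multiple of $(1-\Delta)^3g$. So we must prove Eq. (8). Its left side is continuous on $H^6(\mathbb R^5)$, so we may assume that $g$ is smooth with compact support.

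Let $Y$ run through a real orthonormal basis of spherical harmonics on the unit sphere. For $Y$ of degree $l$, put
$$v(t)=t^2\int g(t\omega)Y(\omega)\,d\omega,\qquad\lambda=(l+1)(l+2)\ge2,\qquad V=\frac\lambda{t^2}.$$
Under the map $g\mapsto v$, the operator $1-\Delta$ becomes $\Lambda=-d^2/dt^2+V+1$. In particular, each $\Lambda^jv$ is $t^2$ times a smooth function on $[0,\infty)$. By Parseval's identity on each sphere, the left side of Eq. (8) is the sum over $Y$ of
$$E=\langle e^{-t}v,\Lambda^3v\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(0,\infty)$. We show that $E\ge0$.

*Part 3: The half-line inequality.* Let $\mathcal D$ be the class of smooth real functions on $[0,\infty)$ that have bounded support and vanish at 0. Put $H=\Lambda-\frac14$. For $f_1,f_2\in\mathcal D$, integration by parts gives
$$\langle f_1,Hf_2\rangle=h(f_1,f_2):=\int_0^\infty\big[f_1'f_2'+(V+\tfrac34)f_1f_2\big].$$
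Thus $H$ and $\Lambda$ are symmetric on $\mathcal D$, and $h$ is positive semidefinite.

Set $\phi=e^{-t/2}v$ and $f=H\phi$. Since $\phi=O(t^2)$, we have $\phi'\in\mathcal D$. Direct differentiation gives
$$\Lambda(e^{\pm t/2}\phi)=e^{\pm t/2}(f\mp\phi').$$
The upper sign shows that $f=\phi'+e^{-t/2}\Lambda v\in\mathcal D$. Moving one factor $\Lambda$ to the left and then integrating by parts, we obtain
$$
\begin{aligned}
E&=\big\langle e^{-t/2}(f+\phi'),\ \Lambda[e^{t/2}(f-\phi')]\big\rangle\\
&=h(f+\phi',f-\phi')+\int_0^\infty(\phi''f-\phi'f')\\
&=h(f,f)-h(\phi',\phi')+2\langle\phi'',f\rangle.
\end{aligned}\tag{A-7}
$$

Define $I_1=\int V\phi'^2$ and $I_2=\int V\phi^2/t^2$. Because $V''=6V/t^2$,
$$\langle-\phi'',V\phi\rangle=I_1-\tfrac12\int V''\phi^2=I_1-3I_2.$$
The boundary terms $V\phi\phi'$ and $V'\phi^2$ are $O(t)$ and vanish at 0. Since $f=-\phi''+V\phi+\frac34\phi$, it follows that
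$$\langle-\phi'',f\rangle=h(\phi',\phi')-3I_2,\qquad\langle V\phi,f\rangle\ge I_1+(\lambda-3)I_2.\tag{A-8}$$

The first relation turns Eq. (A-7) into $E=h(f,f)+3\langle\phi'',f\rangle-3I_2$. Substitute $\phi''=V\phi-(f-\frac34\phi)$, and use $\langle f-\frac34\phi,f\rangle=h(f-\frac34\phi,\phi)$. Completing the square gives
$$E=h\big(f-\tfrac32\phi,\ f-\tfrac32\phi\big)+3\langle V\phi,f\rangle-3I_2\ \ge\ 3I_1+(3\lambda-12)I_2,$$
where the inequality uses the second relation in Eq. (A-8).

Finally, we have the Hardy inequality
$$0\le\lambda\int_0^\infty\Big(\frac{\phi'}t-\frac{3\phi}{2t^2}\Big)^2=I_1-\tfrac94I_2,$$
in which the boundary term $\phi^2/t^3$ is again $O(t)$. Therefore $E\ge(3\lambda-\frac{21}4)I_2\ge0$, because $\lambda\ge2$. ∎

*Proof of Theorem 8.* We use three standard facts about a nonnegative, conditionally negative definite kernel $D$ (Berg, Christensen, & Ressel, 1984, Chap. 3):

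- The kernel $N_z(x,y)=D(x,z)+D(y,z)-D(x,y)-D(z,z)$ is positive semidefinite.
- The kernel $e^{-tD}$ is positive semidefinite for $t>0$.
- The kernel $D^s$ is conditionally negative definite for $0<s\le1$.

(a) Let $D=1/K$. Then $K=\int_0^\infty e^{-tD}\,dt$ is positive semidefinite, and
$$M_z(x,y)=K(x,z)K(y,z)\Big\{1+K(x,y)\big[N_z(x,y)+D(z,z)\big]\Big\}.$$
This is positive semidefinite by the Schur product theorem.

(b) With $u(x)=K(x,0)$, the kernel $K$ is the product of $M_0$ and the positive semidefinite kernel $1/[u(x)+u(y)]$. So $K$ is positive semidefinite in every dimension. By the theorem of Schoenberg (1938), $\Phi(s)=g(\sqrt s)$ is then the Laplace transform of a finite positive measure on $[0,\infty)$. In particular, $\Phi$ is nonincreasing and log-convex.

Take $2n$ orthonormal vectors, and multiply $n$ of them by $\sqrt s$ and the rest by $\sqrt t$. Apply $M_0$ to the uniform distributions on these two groups, and let $n\to\infty$. The limiting matrix
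$$\begin{pmatrix}2\Phi(2s)\Phi(s)&\Phi(s+t)[\Phi(s)+\Phi(t)]\\ \Phi(s+t)[\Phi(s)+\Phi(t)]&2\Phi(2t)\Phi(t)\end{pmatrix}$$
is positive semidefinite. With $\rho(s)=\Phi(2s)/\Phi(s)$, its determinant gives
$$4\rho(s)\rho(t)\ge\big[\Phi(s+t)/\Phi(s)\big]^2.\tag{A-9}$$

Setting $t=0$ shows that $\rho\ge1/4$, so $\Phi$ decays at most polynomially. By log-convexity, $\Phi(s+t)/\Phi(s)$ increases with $s$. Its limit must be 1, since a smaller limit would force exponential decay.

Let $\ell=\liminf_{s\to\infty}\rho(s)$. Letting first $s$ and then $t$ tend to infinity in Eq. (A-9), along sequences that realize this lower limit, gives $\ell\ge1/2$. Iterating over doublings of $s$ and using monotonicity yields $\Phi(s)\ge s^{-1-\varepsilon/2}$ for large $s$. This is the claim.

(c) Euclidean distance $d$ and its square are conditionally negative definite. Hence so is $(1+d)^2=1+2d+d^2$, and so is $(1+d)^p$ for $0<p\le2$. Part (a) gives safety for these exponents, and part (b) excludes $p>2$. ∎
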